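\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Beyond Load Passivity in Modular Islanded AC Microgrids: A Critical $R/L$ Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability certificates based on the passivity of every subsystem of an islanded AC microgrid (ImG) need monotone loads, which excludes constant power loads. We remove this requirement for balanced ImGs with synchronized $dq$ frames, unsaturated inverters, dynamic lines, and static nonlinear loads at arbitrary nodes. A modular test, consisting of local inequalities and one Laplacian inequality, gives exponential stability with an explicit region of attraction. If the load inequalities hold at all voltages, an equilibrium exists and is globally exponentially stable. The known passivity theorem is a special case. We then determine how far passivity can be relaxed. To any compact set of load Jacobians per unit of node capacitance that contains zero, we assign a critical ratio $\rho_*$ through $2\times2$ matrix inequalities. Suppose that the $R/L$ ratios of the lines lie in a compact interval above $\rho_*$ and that the inverters use a suitably tuned port-Hamiltonian controller. Then every ImG with such loads is stable once its lowest LC frequency exceeds an explicit bound, which is independent of size and topology. Below $\rho_*$, there are ImGs with arbitrarily high lowest LC frequency that no inverter control can stabilize. We compute $\rho_*$ for standard load models and apply the test to a CIGRE feeder.
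\end{abstract}

\section{Introduction}
An islanded AC microgrid (ImG) has no main grid to fix its voltage and frequency. Both are set by inverter-based distributed generation units (DGUs), while DGUs, lines, and loads come and go. A useful stability certificate should therefore be assembled from conditions on the individual subsystems. It should also cover constant power loads, the usual model of tightly regulated electronic equipment, including those at nodes without a DGU.

Modular certificates for ImGs with dynamic lines fall mainly into two groups. The first uses passivity \cite{Nahata19,Watson21}. Our starting point is the theorem of Strehle, Nahata, Malan, Hohmann, and Ferrari-Trecate \cite[Theorem~1]{Strehle22}, which is based on equilibrium-independent passivity (EIP) \cite{Hines11}. It gives asymptotic stability on any topology, provided that the controlled DGUs are EIP and every load has a strictly monotone current--voltage map. For constant impedance, current, and power (ZIP) loads and for exponential (EXP) loads, this is an explicit inequality \cite{Strehle20}. It fails for every pure constant power load, however small, and for every EXP load with active power exponent at most one.

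The second group relaxes passivity in the frequency domain. Dynamic multipliers for AC microgrids were proposed in \cite{Vorobev19} and are synthesized numerically in \cite{Gorbunov26}. Hallinan and Lestas \cite{Hallinan26a,Hallinan26b} give general quadratic constraints that admit non-passive and unstable subsystems. These are sufficient conditions for linearized models. They provide neither a region of attraction nor an exact description of the admissible loads.

More is known for DC microgrids. Using the Brayton--Moser potential \cite{Brayton64}, Belk \emph{et al.} \cite{Belk16} showed that, under bounds on resistance and total load, a constant power load $p$ at voltage $U$ is harmless if its capacitance satisfies $p/U^2<C\min_lR_l/L_l$. Transient guarantees followed in \cite{Cavanagh18}, and clusters with non-monotone loads are passivated in \cite{Malan24}. The potential argument does not carry over directly to AC networks, where load Jacobians are not symmetric and the rotating frame adds gyroscopic terms.

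This paper makes four contributions, all for the model of \cite{Strehle22} without saturation. \emph{First}, Theorem~\ref{thm:main} replaces load monotonicity by a modular condition in which lines and DGUs lend damping to the nodes. It contains \cite[Theorem~1]{Strehle22} and yields exponential stability and a region of attraction. When its load conditions hold at all voltages, it also yields existence and global stability of the equilibrium. \emph{Second}, Theorem~\ref{thm:crit}(a) reduces the condition to the existence of one $P\succ0$ with
\begin{equation}\label{eq:intro}
\sym\big(P(\rho\One+2\omega_0J+Df_k/C_k)\big)\succ0
\end{equation}
for all nodes $k$, loaded or unloaded. Here $\rho$ is the smallest $R/L$ ratio of the lines, $\omega_0$ the grid frequency, $J$ the rotation by $90^\circ$, $f_k$ the load current, and $C_k$ the node capacitance. This reduction needs bounded $R/L$ ratios, suitably tuned DGUs, and a sufficiently high lowest LC frequency of the network. \emph{Third}, Theorem~\ref{thm:crit}(b) shows that \eqref{eq:intro} is exact for this class of networks, except on its boundary. If it fails, some ImG built from the same loads cannot be stabilized by any DGU control, even a centralized one. \emph{Fourth}, we solve \eqref{eq:intro} in closed form for two families of loads. For arbitrary voltage angles we obtain an AC counterpart of the bound in \cite{Belk16}. For constant power loads with a common power factor and voltage angle, the limit is strictly larger, by a factor that tends to two for inductive lines.

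Several tools are borrowed. Filtering a port before testing passivity is the classical multiplier method \cite{Megretski97}, used for microgrids in \cite{Vorobev19,Gorbunov26}. Offsetting a nodal passivity shortage by a network excess appears in \cite{He24}. Our converse combines the dual characterization of common Lyapunov functions \cite{Shorten07} with the fact that symmetry creates uncontrollable modes \cite{Rahmani09}. To our knowledge, criterion \eqref{eq:intro}, the nonlinear certificate behind it, and its converse are new.

\subsection{Preliminaries and notation}
We write $\One$ for an identity matrix, $\jj$ for the imaginary unit, $\sym X=(X+X\T)/2$, and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. A scalar added to a matrix stands for that multiple of $\One$. For $P\succ0$, let $|v|_P^2=v\T Pv$, and let $\|\cdot\|_P$ be the induced matrix norm. Norms without a subscript are Euclidean. Numbered items of \cite{Strehle22} refer to the arXiv version.

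\section{Modeling and Problem Formulation}
\begin{assumption}
The three-phase signals are balanced, and all $dq$ frames rotate synchronously at $\omega_0>0$. The inverters are described by average models and do not saturate.
\end{assumption}
Convergence of the $dq$ voltages to nonzero constants then implies convergence of their amplitudes and synchronization at $\omega_0$.

\subsection{Islanded AC Microgrid Model}
The ImG is a connected graph with incidence matrix $B$. Its nodes are the DGU nodes $\mathcal D\ne\emptyset$ and the load nodes $\mathcal L$, and its edges are $\Pi$-model lines. The node voltages $V_k\in\R^2$ and line currents $I_l\in\R^2$ obey
\begin{align}
C_k\dot V_k&=-\omega_0C_kJV_k-f_k(V_k)-\sum_lB_{kl}I_l+I_{\mathrm tk},\label{eq:node}\\
\dot I_l&=-Z_lI_l+g_l\sum_kB_{kl}V_k,\label{eq:line}
\end{align}
where $g_l=1/L_l$, $\rho_l=R_l/L_l>0$, and $Z_l=\rho_l+\omega_0J$. The capacitance $C_k>0$ collects the line legs and any filter or load capacitor. The filter current $I_{\mathrm tk}$ is zero for $k\in\mathcal L$.

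Any node may carry a static load $f_k$. A load that draws active power $p(U)$ and reactive power $q(U)$ at amplitude $U=|V|$ has
\begin{equation}\label{eq:load}
f(V)=\big(p(U)-q(U)J\big)V/U^2 .
\end{equation}
For ZIP loads $p$ and $q$ are quadratic polynomials, and for EXP loads they are powers of $U$.

\begin{definition}
A nonempty compact set $\cJ_k\subset\R^{2\times2}$ is a \emph{slope set} of $f_k$ on $\cV_k\subseteq\R^2$ if, for all $V,V'\in\cV_k$, there is $A\in\conv\cJ_k$ with $f_k(V)-f_k(V')=A(V-V')$.
\end{definition}
For a $C^1$ load on a compact convex set, $Df_k(\cV_k)$ is a slope set. For a load with Lipschitz constant $b$, so is $\{A:\|A\|\le b\}$.

\subsection{Problem Formulation}
For \eqref{eq:load} at $V=(U,0)\T$, differentiation gives
\begin{equation}\label{eq:jac}
Df=\begin{bmatrix}(p/U)'&q/U^2\\-(q/U)'&p/U^2\end{bmatrix}.
\end{equation}
At other voltage angles, $Df$ is conjugated by a rotation. The \emph{passivity shortage} $\sigma=-\lambda_{\min}(\sym Df)$ is therefore
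\begin{equation}\label{eq:sigma}
\sigma(U)=\frac{\sqrt{(2p-Up')^2+(2q-Uq')^2}-Up'}{2U^2}.
\end{equation}
The load hypothesis of \cite[Proposition~3 and Theorem~1]{Strehle22} is $\sigma<0$.\footnote{In the ZIP inequality there, the coefficient $I_{\mathrm Q}$ of $V^2/4$ should be read as $I_{\mathrm Q}^2$.} A constant power load has $\sigma=\sqrt{p^2+q^2}/U^2>0$.

\begin{problem}
Which loads, monotone or not, can be connected at arbitrary nodes of ImGs of arbitrary size and topology without loss of stability?
\end{problem}

\section{Control Design}
We need no new controller. We admit any DGU $i$ whose filter inductor and controller together have the form
\begin{equation}\label{eq:dgu}
\dot\zeta_i=F_i\zeta_i+E_iV_i+c_i,\qquad I_{\mathrm ti}=-H_i\zeta_i,
\end{equation}
with $c_i$ constant and $(F_i,H_i)$ detectable. Both the port-Hamiltonian and the PI controllers in \cite{Strehle22} have this form. Detectability costs nothing, since an undetectable mode would be a non-decaying mode of the ImG.

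Our explicit bounds concern the port-Hamiltonian controller of \cite{Strehle22} with the same gains $\alpha<0$, $\nu>0$, $k_{\mathrm I}>0$ on both axes. With filter parameters $L_{\mathrm t},C_{\mathrm t}$ and reference $V^*$, it gives $\dot\xi=V-V^*$ and
\begin{align*}
L_{\mathrm t}\dot I_{\mathrm t}={}&\tfrac{\alpha}{\nu}(I_{\mathrm t}-\omega_0C_{\mathrm t}JV^*)\\
&-(\nu+k_{\mathrm I}L_{\mathrm t})(V-V^*)+\alpha k_{\mathrm I}\xi .
\end{align*}
Define
\begin{equation}\label{eq:gains}
\rho_i=\frac{-\alpha}{\nu L_{\mathrm t}},\qquad \gamma_i=\nu k_{\mathrm I},\qquad g_i=\frac{\nu}{L_{\mathrm t}}+k_{\mathrm I}-\gamma_i,
\end{equation}
and assume $g_i>0$, which is automatic for $\nu\le1$. Consider the differences $v$, $\tilde\xi$, and $\iota$ of $V$, $\xi$, and $-I_{\mathrm t}$ between two solutions. They satisfy $\dot\iota=-\rho_i(\iota-\gamma_i\tilde\xi)+(g_i+\gamma_i)v$, or equivalently
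\begin{equation}\label{eq:split}
\iota=g_ix+\gamma_i\tilde\xi,\qquad \dot x=-\rho_ix+v,\qquad \dot{\tilde\xi}=v .
\end{equation}
The DGU thus acts as a lossy and a lossless inductor in parallel, and \eqref{eq:split} is observable from $\iota$. Letting $\nu\to\infty$ with $\rho_i$ and $\gamma_i$ fixed makes $g_i$ arbitrarily large.

\section{Modular Stability Analysis}
Throughout this section we study the difference of two solutions, with voltage differences $v_k$. We first modify the ports, then treat the subsystems one at a time, and finally interconnect them.

\subsection{Interconnection Structure}
Each line and each system \eqref{eq:dgu} gives a linear \emph{branch} $b$ of the form $\dot\zeta=F\zeta+Ee$, $\iota=H\zeta$. For a line, $e_l=\sum_kB_{kl}v_k$ and $\iota_l$ is the difference of $I_l$. For a DGU, $e_i=v_i$ and $\iota_i$ is the difference of $-I_{\mathrm ti}$. While the voltages of both solutions lie in $\cV_k$, the nodes obey
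\begin{equation}\label{eq:dnode}
C_k\dot v_k=-G_kv_k+d_k,\qquad G_k=\omega_0C_kJ+A_k(t),
\end{equation}
with $A_k(t)\in\conv\cJ_k$ and $d_k=-\sum_lB_{kl}\iota_l-\iota_k$. The last term is absent for $k\in\mathcal L$.

A \emph{multiplier} is a triple $(P,Q,\eps)$ with $2\times2$ matrices $P\succ0$ and $Q\succeq0$ and a scalar $\eps>\kappa:=\lambda_{\max}(P^{-1}Q)$. For the analysis only, we attach to each node the filter
\begin{equation}\label{eq:filter}
\dot\phi_k=-\eps\phi_k+v_k,\qquad y_k=Pv_k-Q\phi_k .
\end{equation}
Put $\psi_l=\sum_kB_{kl}\phi_k$ and $\psi_i=\phi_i$, so that $\dot\psi_b=-\eps\psi_b+e_b$ on every branch. All nodes use the same filter, so the interconnection is lossless for the new outputs:
\begin{equation}\label{eq:tellegen}
\sum_ky_k\T d_k+\sum_b(Pe_b-Q\psi_b)\T\iota_b=0 .
\end{equation}

\subsection{Dissipativity of Lines and DGUs}
\begin{definition}\label{def:weight}
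A branch has \emph{weight} $w\in\R$ if there is a quadratic form $S(\zeta,\psi)$, with $S(\zeta,0)>0$ for $\zeta\neq0$, such that for all $\zeta,\psi,e$
\begin{equation}\label{eq:weight}
\dot S\le(Pe-Q\psi)\T\iota-w\,\psi\T Q\psi .
\end{equation}
\end{definition}
For a fixed multiplier, this is a linear matrix inequality in $S$ and $w$. Any number below a weight is again a weight, and the weights of parallel branches add.

\begin{lemma}\label{lem:branch}
Let $Q\succ0$.

(a) Suppose that $g,\delta>0$, $\sym(PZ)\succeq(1+\delta)Q$, and $\theta:=\|Z\|_Q/(2\eps\sqrt\delta)\le1$. Then the branch $\dot x=-Zx+e$, $\iota=gx$ has weight
\[
w=g(1-\theta)\frac{\delta}{1+\delta}.
\]

(b) The branch $\dot\xi=e$, $\iota=\gamma\xi$ with $\gamma>0$ has weight $-\gamma$.
\end{lemma}
\begin{IEEEproof}
(a) Let $z=x-\psi$, so that $\dot z=(\eps-Z)x-\eps z$. Take $S=\frac g2(|x|_P^2+|z|_Q^2/\eps)$. Then
\begin{align*}
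&\big[(Pe-Q\psi)\T\iota-\dot S\big]/g\\
&\quad=x\T(PZ-Q)x+|z|_Q^2+z\T QZx/\eps\\
&\quad\ge\delta|x|_Q^2+|z|_Q^2-2\theta\sqrt\delta\,|x|_Q|z|_Q\\
&\quad\ge(1-\theta)\big(\delta|x|_Q^2+|z|_Q^2\big).
\end{align*}
By the Cauchy--Schwarz inequality, $|\psi|_Q^2\le(1+1/\delta)(\delta|x|_Q^2+|z|_Q^2)$, which gives the claim.

(b) Let $z=\xi-\psi$, so that $\dot z=\eps\psi$. Take $S=\frac\gamma2(|\xi|_P^2-|z|_Q^2/\eps)$. Then $\dot S=(Pe-Q\psi)\T\iota+\gamma|\psi|_Q^2$. Since $\kappa<\eps$, we have $S(\xi,0)>0$ for $\xi\neq0$.
\end{IEEEproof}
Part (a) applies to lines with $Z=Z_l$. The DGU \eqref{eq:split} has the weight from (a) with $Z=\rho_i\One$, minus $\gamma_i$.

\subsection{Dissipativity of Nodes}
\begin{definition}\label{def:demand}
Node $k$ has \emph{demand} $\lambda_k$ on $\cV_k$ if $f_k$ has a slope set $\cJ_k$ on $\cV_k$ such that, for every $A\in\cJ_k$ and $G=\omega_0C_kJ+A$,
\begin{gather}
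N:=C_kQ+\sym(PG)\succ0,\label{eq:N}\\
\lambda_k>\eps^2C_k+\tfrac14\big\|Q^{1/2}GN^{-1/2}\big\|^2 .\label{eq:lambda}
\end{gather}
\end{definition}

\begin{lemma}\label{lem:node}
Let node $k$ have demand $\lambda_k$, and set
\[
S_k=C_k\big(\tfrac12v_k\T Pv_k-\phi_k\T Qv_k-\tfrac\eps2\phi_k\T Q\phi_k\big).
\]
There is $c>0$ such that, along \eqref{eq:dnode} and \eqref{eq:filter} with any input $d_k$,
\begin{equation}\label{eq:nodeineq}
\dot S_k\le y_k\T d_k-c|v_k|^2+\lambda_k\phi_k\T Q\phi_k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We drop the index. Differentiation gives
\begin{align*}
\dot S&=y\T(d-Gv)-C(v-\eps\phi)\T Q(v+\eps\phi)\\
&=y\T d+\lambda\phi\T Q\phi-D,
\end{align*}
where $D=v\T Nv-\phi\T QGv+(\lambda-\eps^2C)\phi\T Q\phi$. For $A\in\cJ$, minimizing over $Q^{1/2}\phi$ yields
\[
D\ge\Big(1-\frac{\|Q^{1/2}GN^{-1/2}\|^2}{4(\lambda-\eps^2C)}\Big)v\T Nv .
\]
By compactness, $D\ge c|v|^2$ with one $c>0$ for all $A\in\cJ$. Since $D$ is affine in $A$, this bound extends to $\conv\cJ$.
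\end{IEEEproof}

\subsection{Stability of a Modular Islanded AC Microgrid}
For branch weights $w$, define the grounded Laplacian
\[
K(w)=B\diag(w_l)B\T+\diag(w_k),
\]
where $w_k$ is the DGU weight for $k\in\mathcal D$ and zero otherwise. Let $\mathbf x$ be the state of \eqref{eq:node}, \eqref{eq:line}, \eqref{eq:dgu}. On state differences, define the positive definite form
\[
\mathcal E=\sum_k\tfrac12C_k|v_k|_P^2+\sum_bS_b(\zeta_b,0).
\]

\begin{theorem}\label{thm:main}
Consider an ImG of arbitrary topology and a multiplier $(P,Q,\eps)$. Suppose that every branch has a weight $w_b$, every node has a demand $\lambda_k$ on $\cV_k$, and
\begin{equation}\label{eq:budget}
K(w)\succeq\diag(\lambda_k).
\end{equation}

(i) There are $M,a>0$ such that any two solutions satisfy
\[
|\mathbf x(t)-\mathbf x'(t)|\le Me^{-at}|\mathbf x(0)-\mathbf x'(0)|
\]
as long as their voltages stay in the sets $\cV_k$. In particular, at most one equilibrium has its voltages in these sets.

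(ii) Let $\bar{\mathbf x}$ be an equilibrium such that each $\cV_k$ contains the ball $\{V:|V-\bar V_k|_P\le r_k\}$ with $r_k>0$. Then $\bar{\mathbf x}$ is exponentially stable. It attracts every initial state with
\begin{equation}\label{eq:roa}
\mathcal E(\mathbf x(0)-\bar{\mathbf x})<\Big(1-\frac\kappa\eps\Big)^2\min_k\frac{C_kr_k^2}{2},
\end{equation}
and the voltages of these solutions stay in the balls.

(iii) If $\cV_k=\R^2$ for all $k$, then an equilibrium exists, is unique, and is globally exponentially stable.
\end{theorem}
\begin{IEEEproof}
Let $\chi=(v,\phi,\zeta)$ collect the node, filter, and branch states, and put $S=\sum_kS_k+\sum_bS_b$.

\emph{Step 1: $S$ does not increase.} Add \eqref{eq:weight} and \eqref{eq:nodeineq} over all subsystems. By \eqref{eq:tellegen} and \eqref{eq:budget},
\begin{align}
\dot S&\le-c|v|^2-\phi\T\big((K(w)-\diag(\lambda_k))\otimes Q\big)\phi\nonumber\\
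&\le-c|v|^2 .\label{eq:Sdot}
\end{align}

\emph{Step 2: $S$ is nonnegative.} This needs an argument, because the individual storages may be indefinite. Completing squares gives
\begin{equation}\label{eq:square}
S=\sum_k\tfrac12C_k|P^{-1}y_k|_P^2+S_0(\phi,\zeta),
\end{equation}
where
\[
S_0=\sum_bS_b-\tfrac12\sum_kC_k\phi_k\T(QP^{-1}Q+\eps Q)\phi_k .
\]
We claim that $S_0\ge0$. Fix constant matrices $A_k\in\cJ_k$ and any initial $(\phi,\zeta)$. Inject additional currents $d_k^{\mathrm e}$ into \eqref{eq:dnode} so as to enforce $v_k=P^{-1}Q\phi_k$, that is, $y_k\equiv0$. These currents add $\sum_ky_k\T d_k^{\mathrm e}=0$ to \eqref{eq:Sdot}, so $S=S_0$ still does not increase.

Along this motion $\dot\phi_k=-(\eps-P^{-1}Q)\phi_k$, so $\phi$ and $v$ decay exponentially. Taking $e=\psi=0$ in \eqref{eq:weight} shows that $e^{Ft}$ is bounded for every branch. Hence $\zeta$ stays bounded, and $S_0(\phi,\zeta)-S_0(0,\zeta)\to0$. Since $S_0(0,\zeta)\ge0$, the initial value of $S_0$ is nonnegative.

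\emph{Step 3: proof of (i).} Write $\dot\chi=\mathbf F\chi+\mathbf G(t)v$, where $\mathbf F$ is the system matrix without loads and $\mathbf G(t)$ is uniformly bounded. We check that $\mathbf F$ is detectable from $v$. Take an eigenvector with $v=0$ whose eigenvalue has nonnegative real part. Its filter and line components vanish, because $-\eps$ and $-Z_l$ are Hurwitz. The node equations then give $H_i\zeta_i=0$, and detectability of $(F_i,H_i)$ gives $\zeta_i=0$.

An output injection therefore makes $\mathbf F$ Hurwitz. Its Lyapunov equation and Young's inequality provide $\Pi\succ0$ and $c'>0$ with
\[
\tfrac{d}{dt}\chi\T\Pi\chi\le-|\chi|^2+c'|v|^2 .
\]
The quadratic form $S+(c/c')\chi\T\Pi\chi$ is positive definite by Step~2, and its derivative is at most $-(c/c')|\chi|^2$. Choosing $\phi(0)=0$ proves (i).

\emph{Step 4: proof of (ii).} Take $\mathbf x'\equiv\bar{\mathbf x}$ and $\phi(0)=0$, so that the initial value of $S$ is $\mathcal E_0:=\mathcal E(\mathbf x(0)-\bar{\mathbf x})$. By \eqref{eq:roa}, the voltages start inside the balls. While they remain there, \eqref{eq:Sdot}, \eqref{eq:square}, and $S_0\ge0$ give
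\[
|P^{-1}y_k|_P\le b_k:=\sqrt{2\mathcal E_0/C_k}.
\]
We have $\dot\phi_k=-(\eps-P^{-1}Q)\phi_k+P^{-1}y_k$. The matrix $P^{-1}Q$ is self-adjoint for the inner product of $P$, with spectrum in $[0,\kappa]$. Thus $|\phi_k|_P\le b_k/(\eps-\kappa)$, and
\[
|v_k|_P\le b_k+\kappa|\phi_k|_P\le\frac{b_k}{1-\kappa/\eps}<r_k .
\]
The voltages never reach the boundaries of the balls, so (i) applies for all $t\ge0$.

\emph{Step 5: proof of (iii).} The vector field is globally Lipschitz. By (i), its flow over a sufficiently long time is a contraction of the state space. The unique fixed point of this map is preserved by the flow at all times, because flow maps commute. It is therefore an equilibrium, and (i) completes the proof.
\end{IEEEproof}

\begin{remark}\label{rem:eip}
Take $P=\One$ and $Q=0$. Then \eqref{eq:N} reads $\sym A\succ0$, which is the condition $\sigma<0$. Every branch that is passive with a positive definite quadratic storage has arbitrarily large weights, so \eqref{eq:budget} is no restriction. This recovers \cite[Theorem~1]{Strehle22} for the EIP subsystems considered there, with the stronger conclusions (i)--(iii).

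Passivity of the individual nodes cannot go further. Suppose that a linearized node, with or without a DGU \eqref{eq:dgu}, has a quadratic storage with $\dot S\le v\T d$, where $d$ is the current from the lines. Since $d$ is arbitrary, $\partial S/\partial v=Cv$, so $S=\frac12C|v|^2+S'(\zeta)$. Evaluating at $\zeta=0$ and $d=0$ gives $\sym A\succeq0$.
\end{remark}

Inequality \eqref{eq:budget} can be checked one neighborhood at a time.

\begin{lemma}\label{lem:tree}
Let all weights be positive. Cover the nodes by disjoint trees, each rooted at a DGU. For a node $k$ in the tree of DGU $i$, let $\ell_k$ be $1/w_i$ plus the sum of $1/w_l$ along the path from $i$ to $k$. If $\lambda_k\ge0$ and $\sum_{k\in\mathcal T}\lambda_k\ell_k\le1$ for every tree $\mathcal T$, then \eqref{eq:budget} holds.
\end{lemma}
\begin{IEEEproof}
For a real vector $z$, let $E_{\mathcal T}=w_iz_i^2+\sum_{l\in\mathcal T}w_l(B\T z)_l^2$. The Cauchy--Schwarz inequality along the path gives $z_k^2\le\ell_kE_{\mathcal T}$. Hence $\sum_k\lambda_kz_k^2\le\sum_{\mathcal T}E_{\mathcal T}\le z\T K(w)z$.
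\end{IEEEproof}

\subsection{The Critical $R/L$ Ratio}
A \emph{catalogue} is a set of node types $(C,f,V^\circ)$, each consisting of a capacitance, a load, and an operating voltage near which the load is $C^1$. Let $\cA$ be the set of the matrices $Df(V^\circ)/C$ of its types.

\begin{assumption}\label{ass:cat}
The set $\cA$ is compact and contains $0$.
\end{assumption}
The second requirement allows loads to be switched off. The \emph{critical ratio} $\rho_*$ is the infimum of all $r$ for which some $P\succ0$ satisfies
\begin{equation}\label{eq:crit}
\sym\big(P(r+2\omega_0J+A)\big)\succeq0\quad\text{for all }A\in\cA .
\end{equation}
It is finite, since $P=\One$ works for large $r$. Multiplying \eqref{eq:crit} at $A=0$ by $P^{-1}$ and taking the trace shows that $\rho_*\ge0$.

For $\rho>0$ and $\bar\rho\ge3\rho$, let $\mathcal N(\rho,\bar\rho)$ be the class of ImGs whose DGUs have the form \eqref{eq:split} and whose parameters satisfy
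\[
\rho\le\rho_l\le\bar\rho,\qquad3\rho\le\rho_i\le\bar\rho,\qquad\gamma_i\le g_i/4 .
\]
The \emph{lowest LC frequency} of such an ImG is the largest $\Omega$ with
\[
K(g)\succeq\Omega^2\diag(C_k),
\]
where $K(g)$ uses the inverse inductances $g_l$ and $g_i$ as weights. By Lemma~\ref{lem:tree} with $w=g$, we have $\Omega^{-2}\le\max_{\mathcal T}\sum_{k\in\mathcal T}C_k\ell_k$. So $\Omega$ stays large in arbitrarily large ImGs if each DGU serves a small enough neighborhood.

\begin{theorem}\label{thm:crit}
Let Assumption~\ref{ass:cat} hold.

(a) Let $\rho>\rho_*$. Choose $0<\mu<\rho-\rho_*$ and $P\succ0$ satisfying \eqref{eq:crit} with $r=\rho-\mu$, and put
\[
\Gamma=\max\Big\{\bar\rho+\omega_0\|J\|_P,\ \max_{A\in\cA}\|\omega_0J+A\|_P\Big\}.
\]
Consider any ImG in $\mathcal N(\rho,\bar\rho)$ with
\begin{equation}\label{eq:Omega}
\Omega\ge9\rho\Gamma/\mu .
\end{equation}
If each $f_k$ has the slope set $C_k\cA$ on $\cV_k$, then conclusions (i)--(iii) of Theorem~\ref{thm:main} hold. Moreover, every equilibrium near which the loads are $C^1$ and at which $Df_k(\bar V_k)\in C_k\cA$ for all $k$ is exponentially stable.

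(b) Let $0<\rho<\rho_*$. There are ImGs in $\mathcal N(\rho,\bar\rho)$ with arbitrarily large $\Omega$ that have an unstable equilibrium with the following properties. The DGU nodes are unloaded, and each load node is of a catalogue type and operates at its voltage $V^\circ$. No DGU control removes the instability: there are $r_0>0$ and initial states arbitrarily close to the equilibrium from which no choice of DGU voltage signals keeps all load voltages within $r_0$ of their equilibrium values for all $t\ge0$.
\end{theorem}

\begin{IEEEproof}[Proof of (a)]
Let $X=\sym(P(\rho+\omega_0J))$. At $A=0$, \eqref{eq:crit} gives $X\succeq\frac12(\rho+\mu)P$. The two eigenvalues of $P^{-1}X$ sum to $2\rho$, so $X\preceq\frac12(3\rho-\mu)P$. Choose
\[
Q=X-\tfrac\mu2P,\qquad\eps=3\Gamma\sqrt{\rho/\mu}.
\]
Then $\frac\rho2P\preceq Q\preceq\frac{3\rho}2P$, and hence $\|\cdot\|_Q\le\sqrt3\,\|\cdot\|_P$ for matrices. Since $\mu<\rho$, we have $\eps\ge3\Gamma\ge9\rho>\kappa$.

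\emph{Lines.} With $\delta=\mu/(3\rho)\le1/3$,
\[
\sym(PZ_l)\succeq Q+\tfrac\mu2P\succeq(1+\delta)Q .
\]
Also $\theta\le\sqrt3\,\Gamma/(2\eps\sqrt\delta)=1/2$. By Lemma~\ref{lem:branch}, $w_l=\mu g_l/(8\rho)$ is a weight.

\emph{DGUs.} Since $\rho_iP\succeq2Q$, we may take $\delta=1$, and then $\theta\le\Gamma/(2\eps)\le1/6$. This gives the weight $5g_i/12-\gamma_i\ge g_i/6$. So $w_i=\mu g_i/(8\rho)$ is a weight too.

\emph{Nodes.} For $A\in\cA$ and $G=C_k(\omega_0J+A)$,
\[
N=C_k\Big(\sym\big(P(\rho+2\omega_0J+A)\big)-\tfrac\mu2P\Big)\succeq\tfrac\mu2C_kP .
\]
Therefore
\[
|Gv|_Q^2\le\tfrac{3\rho}2C_k^2\Gamma^2|v|_P^2\le\frac{3\rho\Gamma^2C_k}{\mu}\,v\T Nv .
\]
The right side of \eqref{eq:lambda} is at most $(9+\frac34)\rho\Gamma^2C_k/\mu$, so $\lambda_k=10\rho\Gamma^2C_k/\mu$ is a demand.

By \eqref{eq:Omega},
\[
K(w)\succeq\frac{\mu\Omega^2}{8\rho}\diag(C_k)\succeq\frac{81\rho\Gamma^2}{8\mu}\diag(C_k)\succeq\diag(\lambda_k),
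\]
and Theorem~\ref{thm:main} applies. For the last claim, \eqref{eq:N} and \eqref{eq:lambda} are strict, so they persist for the Jacobians on small closed balls around the $\bar V_k$.
\end{IEEEproof}

For (b), we first turn infeasibility of \eqref{eq:crit} into a destabilizing coupling. Write $M_A=\rho+2\omega_0J+A$.

\begin{lemma}\label{lem:dual}
If $\rho<\rho_*$, there are $A_1,\dots,A_n\in\cA$ and a real antisymmetric $n\times n$ matrix $T$ such that
\[
\mathbf M:=\diag(M_{A_1},\dots,M_{A_n})-T\otimes\One
\]
has an eigenvalue with negative real part.
\end{lemma}
\begin{IEEEproof}
If some $M_A$ has such an eigenvalue, take $n=1$ and $T=0$. Otherwise choose $\eta>0$ with $\rho+\eta<\rho_*$ and put $N_A=M_A+\eta$. All eigenvalues of $N_A$ have real part at least $\eta$. Let $\mathcal K$ be the convex set of all nonempty finite sums of matrices $N_AX+XN_A\T$ with $A\in\cA$ and $X\succ0$.

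Suppose that $0\notin\mathcal K$. By separation, there is a symmetric $P\neq0$ with $\tr(PY)\ge0$ on $\mathcal K$. Hence $\sym(PN_A)\succeq0$ for all $A$. Since $-N_A$ is Hurwitz,
\[
P=2\int_0^\infty e^{-N_A\T t}\sym(PN_A)e^{-N_At}\,dt\succeq0 .
\]
The case $P\succ0$ contradicts $\rho+\eta<\rho_*$. If $P=zz\T$, then $(z\T u)(z\T N_Au)\ge0$ for all $u$, so $z$ is a left eigenvector of every $N_A$. In an orthonormal basis starting with $z/|z|$, all $N_A$ are lower triangular. Their diagonal entries are at least $\eta$, and their off-diagonal entries are uniformly bounded. Then $P'=\diag(1,\tau)$ satisfies $\sym(P'N_A)\succeq0$ for all $A$ when $\tau>0$ is small, which is the same contradiction.

Thus $0\in\mathcal K$. Split each $X$ in the vanishing sum into two rank-one terms. We obtain $A_m\in\cA$ and vectors $u_m$ spanning $\R^2$ with
\[
\sum_m\big(N_{A_m}u_mu_m\T+u_mu_m\T N_{A_m}\T\big)=0 .
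\]
Let $\mathsf U$ and $\mathsf W$ be the $n\times2$ matrices with rows $u_m\T$ and $(N_{A_m}u_m)\T$. Then $\mathsf W\T\mathsf U$ is antisymmetric. With $\mathsf Y=(\mathsf U\T\mathsf U)^{-1}\mathsf U\T$, the matrix
\[
T=\mathsf W\mathsf Y-\mathsf Y\T\mathsf W\T+\mathsf Y\T(\mathsf W\T\mathsf U)\mathsf Y
\]
is antisymmetric and satisfies $T\mathsf U=\mathsf W$. This says that the stacked vector $u=(u_m)$ obeys $\mathbf Mu=-\eta u$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:crit}(b)]
Take $A_m$ and $T$ from Lemma~\ref{lem:dual}, and catalogue types $(C_m,f_m,V_m^\circ)$ that realize the $A_m$. Let $\omega$ be a large parameter.

\emph{Step 1: the network.} For each $m$, take one unloaded DGU and four load nodes $(m,h)$ of type $m$, with $h\in\mathbb Z/4\mathbb Z$. All lines have $\rho_l=\rho$, and we write $Z=\rho+\omega_0J$. Whenever $T_{mm'}>0$, run a line from $(m,h)$ to $(m',h+1)$, for each $h$, with
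\[
g_l=\omega T_{mm'}\sqrt{C_mC_{m'}} .
\]
Run a feeder from DGU $m$ to each $(m,h)$. Choose its $g_l$ so that the $g_l$ of all lines at $(m,h)$ sum to $\omega^2C_m$. For large $\omega$ this value is positive, and it does not depend on $h$. Finally, join the DGUs by a path of lines, so that the graph is connected.

Assign the voltage $V_m^\circ$ to every node $(m,h)$. This determines the steady currents between load nodes, then the feeder currents, and then one voltage for DGU $m$ that suits all four of its feeders. Take this voltage as the reference $V_m^*$. The integrators adjust to the resulting filter currents, and we obtain an equilibrium.

Scale $K(g)$ on both sides by $\diag(C_k)^{-1/2}$. Its block on the load nodes is $\omega^2\One+O(\omega)$. Let $g_i\to\infty$ with $\rho_i=3\rho$ and $\gamma_i$ fixed. Then $\Omega^2$ tends to the smallest eigenvalue of this block. So the ImG lies in $\mathcal N(\rho,\bar\rho)$, and $\Omega$ is as large as we wish.

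\emph{Step 2: an unstable mode.} Linearize the load nodes and their incident lines with the DGU voltages held fixed, and call the system matrix $\mathbf A$. We seek a mode
\[
v_{(m,h)}=\jj^hC_m^{-1/2}u_me^{st},\qquad u_m\in\mathbb C^2 .
\]
The line currents are $g_l(s+Z)^{-1}e_l$. Neighbors at $h+1$ and $h-1$ contribute the factors $\jj$ and $-\jj$, and $T$ is antisymmetric. The node equations therefore become
\[
\big[(s+Z)(s+\omega_0J+A_m)+\omega^2\big]u_m=\jj\omega\sum_{m'}T_{mm'}u_{m'} .
\]
Substituting $s=\jj\omega+z$ and dividing by $\jj\omega$ gives
\[
\big(2z+\mathbf M+O(1/\omega)\big)u=0,
\]
where the error is polynomial in $z$ and the bound is uniform on bounded sets. The polynomial $\det(2z+\mathbf M)$ has a zero with positive real part. By Hurwitz's theorem, so does the perturbed determinant for large $\omega$. Fix such an $\omega$. Then $\mathbf A$ has an eigenvalue with positive real part, and the eigenvector changes sign under the shift $h\mapsto h+2$.

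\emph{Step 3: the DGUs cannot act on it.} In the nonlinear system, let $\Delta$ be the state of the load nodes and their incident lines minus its image under this shift. It lies in the subspace of vectors that change sign under the shift, and we restrict $\mathbf A$ to this subspace. Nodes $(m,h)$ and $(m,h+2)$ share their DGU, so all DGU voltages cancel from the equation for $\Delta$. While the load voltages are within $r_0$ of their equilibrium values,
\[
\dot\Delta=(\mathbf A+\mathbf E(t))\Delta,
\]
where $\|\mathbf E(t)\|$ is bounded by a quantity that tends to zero with $r_0$.

Choose $\eta'>0$ so that $\mathbf A-\eta'$ has an eigenvalue in the open right half-plane and none on the imaginary axis. Solving Lyapunov equations on its stable and antistable subspaces gives a symmetric $X$ with a positive eigenvalue and $\sym(X(\mathbf A-\eta'))\succ0$. For small $r_0$ we get
\[
\tfrac d{dt}\Delta\T X\Delta\ge2\eta'\Delta\T X\Delta .
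\]
There are initial states arbitrarily close to the equilibrium with $\Delta\T X\Delta>0$. If the load voltages stayed within $r_0$ forever, $\Delta$ would be unbounded. But its voltage part would be bounded, and then so would its current part, by \eqref{eq:line} and $\rho>0$. This contradiction proves (b).
\end{IEEEproof}

\begin{remark}
Some lower bound on $\Omega$ is needed in (a). Feed two equal constant power loads from one DGU through equal lines with $L_lC\omega_0^2=1$, and let $\beta=\sigma/C$. The difference of the two loads has the characteristic polynomial $\det[(s+Z)(s+\omega_0J+A)+\omega_0^2]$, where $A=Df/C$ is symmetric and traceless with norm $\beta$. At $s=0$ it equals $\rho^2\omega_0^2-\beta^2(\rho^2+\omega_0^2)$. So there is a positive root as soon as $\beta>\rho\omega_0/\sqrt{\rho^2+\omega_0^2}$, and this threshold is below $\rho$.
\end{remark}

\subsection{ZIP, EXP, and Constant Power Loads}
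\begin{corollary}\label{cor}
Let Assumption~\ref{ass:cat} hold.

(a) If the catalogue consists of loads \eqref{eq:load} and is closed under changes of the voltage angle, then
\[
\rho_*=\max\ \sigma(|V^\circ|)/C,
\]
where $\sigma$ is given by \eqref{eq:sigma} and the maximum is over the catalogue.

(b) Let the catalogue consist of constant power loads with one common power factor angle and one common voltage angle. Let $\sigma/C$ range over $[0,\bar\beta]$, with $\bar\beta>0$. Then $\rho>\rho_*$ if $\bar\beta<\beta_*(\rho)$, and $\rho<\rho_*$ if $\bar\beta>\beta_*(\rho)$, where
\[
\beta_*(\rho)=\begin{cases}\dfrac{4\rho\omega_0}{\sqrt{\rho^2+4\omega_0^2}},&0<\rho\le2\omega_0,\\[2.5ex]\sqrt{\rho^2+4\omega_0^2},&\rho\ge2\omega_0 .\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
(a) The set $\cA$ is invariant under conjugation by rotations $R$, and these commute with $J$. If $P$ satisfies \eqref{eq:crit}, then so does $R\T PR$. So does the average over all $R$, which is a positive multiple of $\One$. For $P=\One$, \eqref{eq:crit} reads $r\ge\sigma/C$.

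(b) By \eqref{eq:jac}, all Jacobians are nonnegative multiples of one reflection. After a rotation, $\cA=\{\diag(-\beta,\beta):0\le\beta\le\bar\beta\}$. Put $\varpi=2\omega_0$ and
\[
M=\begin{bmatrix}r-\beta&-\varpi\\\varpi&r+\beta\end{bmatrix},\qquad P=\begin{bmatrix}1+a&b\\b&1-a\end{bmatrix}.
\]
The antisymmetric part of $PM$ is $(\varpi-b\beta)J$. Hence
\begin{align*}
\det\sym(PM)&=\det P\det M-(\varpi-b\beta)^2\\
&=r^2(1-b^2)-(\beta-b\varpi)^2-a^2\det M .
\end{align*}
If $P\succ0$ and $\sym(PM)\succeq0$, the first line gives $\det M\ge0$. The second line then gives
\begin{equation}\label{eq:cpl}
|\beta-b\varpi|\le r\sqrt{1-b^2}.
\end{equation}
Conversely, \eqref{eq:cpl} with $a=0$ and $|b|<1$ gives $\sym(PM)\succeq0$, since the trace is $2r\ge0$.

Write $b=\sin\vartheta$. Then \eqref{eq:cpl} holds for all $\beta\in[0,\bar\beta]$ exactly when $|\tan\vartheta|\le r/\varpi$ and $\bar\beta\le\varpi\sin\vartheta+r\cos\vartheta$. The last expression is maximal at $\tan\vartheta=\min\{r/\varpi,\varpi/r\}$, where it equals $\beta_*(r)$. So \eqref{eq:crit} is feasible exactly when $\bar\beta\le\beta_*(r)$. The claim follows because $\beta_*$ is continuous and strictly increasing.
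\end{IEEEproof}

In the setting of Theorem~\ref{thm:crit}, part (a) replaces the condition $\sigma<0$ of \cite{Strehle22} by $\sigma<\rho C$, and the factor $\rho$ cannot be increased. For a ZIP load, this amounts to adding $\rho C$ to the constant conductance in the passivity test. Part (b) is specific to AC networks. We have $\beta_*(\rho)>\rho$ for every $\omega_0>0$, and $\beta_*(\rho)/\rho\to2$ as $\rho/\omega_0\to0$. Letting $\omega_0\to0$ returns the DC bound of \cite{Belk16}.

\section{Benchmark Example}
We apply Theorem~\ref{thm:main} to the CIGRE feeder of \cite[Sec.~V]{Strehle22}. The figures below are evaluations of the formulas above, in SI units; no simulation is involved. The feeder has $V_0=20$\,kV and $\omega_0=100\pi$. Its lines have $0.343\,\Omega$, $0.875$\,mH, and $151.7$\,nF per kilometer, so $\rho=392$ and $\|Z_l\|<502.4$.

We give all six DGUs the port-Hamiltonian controller with the data used there: $L_{\mathrm t}=1.8$\,mH, $C_{\mathrm t}=25\,\mu$F, $\alpha=-5$, $\nu=1$, and $k_{\mathrm I}=100$. Thus $g_i\approx555.6$, $\rho_i\approx2778$, and $\gamma_i=100$. At every node we allow any load with global Lipschitz constant at most $350\,C_k$.

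Take $P=\One$, $Q=365\cdot\One$, and $\eps=1500$.
\begin{itemize}
\item For a line, $\delta=27/365$ and $\theta<0.616$. Lemma~\ref{lem:branch} gives the weight $30$ divided by the length in kilometers.
\item For a DGU, $\delta\approx6.61$ and $\theta<0.361$, which gives $w_i=208$.
\item For a node, $N\succeq15C_k\One$ and $\|G\|\le664.2\,C_k$, so $\lambda_k=5\cdot10^6C_k$ is a demand.
\end{itemize}
DGU nodes have $C_k\le25.5\,\mu$F, and load nodes have $C_k\le0.55\,\mu$F. Attach the load nodes $7,8,9,10,11$ to the adjacent DGUs $1,2,4,5,6$. The longest of these five lines has $2.8$\,km, so each sum in Lemma~\ref{lem:tree} is at most
\[
\frac{127.5}{208}+2.75\Big(\frac1{208}+\frac{2.8}{30}\Big)<0.89 .
\]
By Theorem~\ref{thm:main}(iii), a unique equilibrium exists and is globally exponentially stable.

In particular, take loads of any power factor that draw constant power for $|V|\ge V_0$ and continue as constant impedances below $V_0$. The bound admits $140$\,kVA per microfarad. This is $3.5$\,MVA at each DGU node and, from line charging alone, $76$, $18$, $8$, $11$, and $20$\,kVA at nodes $7$ to $11$.

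These loads do operate at constant power at the equilibrium. The references in \cite{Strehle22} satisfy $V^d+V^q=1.45V_0$, so their convex combinations have amplitudes between $1.025V_0$ and $1.06V_0$. At equilibrium, the load voltages differ from such combinations by $(K_{\mathcal L}^{-1}\otimes Z_l)(\omega_0C_kJV_k+f_k(V_k))_k$, where $K_{\mathcal L}$ is the load block of $K(g)$. The entries of $K_{\mathcal L}^{-1}$ are at most the inductance $2.45$\,mH of the longest attaching line, and the load capacitances sum to less than $0.97\,\mu$F. The difference is thus below $10^{-3}\max_k|V_k|$, and all amplitudes exceed $V_0$.

The passivity test of \cite{Strehle22} admits none of these loads. The certified constant $350$ is $89\%$ of the topology-independent limit $392$ from Corollary~\ref{cor}(a). For a common power factor and voltage angle, Corollary~\ref{cor}(b) raises that limit to about $665$.

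\section{Conclusion}
Load passivity is not needed for modular stability of balanced, synchronized ImGs with unsaturated inverters. A filtered port lets lines and DGUs make up for the passivity shortage of the nodes, and it yields exponential stability with a region of attraction. For the class of ImGs with bounded $R/L$ ratios, suitably tuned DGUs, and high enough lowest LC frequency, the admissible loads are determined by the critical ratio $\rho_*$. Below this ratio, some ImGs of the class cannot be stabilized by any DGU control.

This exactness concerns the whole class, and a particular network may tolerate more. We do not decide the case $\rho=\rho_*$, and we do not claim that the bound \eqref{eq:Omega} is optimal. When the load conditions hold only on bounded voltage sets, existence of the equilibrium remains a separate power flow question. Extending the results to saturating inverters is left open.

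\end{document}
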